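# Stratified Group-invariant Coresets with Near-optimal Generalization on Every Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Ayres, Bermudez, de Almeida and Borsoi for group-invariant coresets has a term linear in the covering radius and a label-noise term that does not vanish as the budget grows. Under the same regularity assumptions, we analyze coresets whose labels are averaged within cells of the quotient space. Label variation then contributes quadratically in the radius, the noise term vanishes with the budget, and the bound holds for all admissible models at once. We give a one-batch acquisition rule for which this bound is nearly optimal on every pool and for every number of classes. No adaptive method with $K$ labels improves on it by more than a factor $O(\kappa(\kappa+\sqrt{\ln\ln K}))$, where $\kappa$ is the doubling dimension of the pool in the quotient metric. On regular pools of dimension $s>2$ we determine the minimax error up to constants, including its dependence on label uncertainty. The labeling error is of order $K^{-2/(s+2)}$, whereas the covering radius is of order $K^{-1/s}$.

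## I. Introduction

Active learning (AL) seeks accurate models from few labels. Coreset methods do this by labeling a subset that covers the unlabeled pool. Their standard justification is the bound of Sener and Savarese [2], which is linear in the covering radius $\varepsilon$. Ayres et al. [1] moved the construction to the quotient by a symmetry group, in a method called GRINCO, and allowed noisy labels. Their theorem bounds the coreset error by a multiple of $\varepsilon$ plus the average uncertainty of the queried labels. The latter can stay constant however many labels are acquired.

Several works refine the covering argument. Mahmood et al. [3] replace the radius by a Wasserstein distance. Equilbey [4] uses the mean distance to the coreset and removes the number of classes from the constant, provided the queried labels are deterministic. These bounds are still linear in a distance. Axiotis et al. [5] obtain Monte Carlo rates by sensitivity sampling. Their guarantee concerns one fixed model, so it does not cover a model trained on the coreset.

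Related questions have been studied for passive samples. For a Lipschitz density on an $s$-dimensional cube, smoothing improves the Wasserstein rate from $K^{-1/s}$ to $K^{-2/(s+2)}$ [6], [7]. Hu et al. [8] study the estimation of a binary label law against a class of test functions under a fixed marginal. They characterize its sample complexity by metric entropy, up to powers of the accuracy. To our knowledge, the best error attainable with active queries on a given pool has not been determined.

This paper determines that error up to a small factor. The contributions are:

- A generalization bound in which the label-variation term is quadratic in the radius and the noise term decreases with the budget (Theorem 1).
- A one-batch acquisition rule and a nearly matching lower bound, valid on every pool and against all adaptive methods (Theorem 2).
- Minimax rates on regular pools (Corollary 1), and two pools showing that covering numbers alone cannot give the precision of Theorem 2 (Proposition 1).

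Section II recalls the setting. Section III presents the coresets and the two theorems. Section IV treats model pools, and Section V concludes. The proofs are in the appendices.

## II. Background on invariant coresets and their error

### A. Pool, labels and losses

A group $G$ acts on the input space $\mathcal X$, and there are $C\ge2$ classes. As in [1], the quotient distance is $d(x,x')=\|h(x)-h(x')\|_2$, where $h$ is invariant and separates orbits. Given a probability measure $\mathbb Q$ on $G$, the orbit-averaged loss of a model $f:\mathcal X\to\Delta_C$ is
$$\mathcal L^{\mathbb Q}(x,c,f)=\mathbb E_{g\sim\mathbb Q}\,\mathcal L(f(g\cdot x),c).$$
Write $p_c(x)=p(Y=c\mid x)$. The regularity assumptions of [1] are:

- **A1:** Each $p_c$ is $G$-invariant.
- **A2:** The loss takes values in $[0,L_{\max}]$. For each $c$, the function $p_c$ is $L_p$-Lipschitz and $\mathcal L^{\mathbb Q}(\cdot,c,f)$ is $L_{\mathcal L}$-Lipschitz with respect to $d$.

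We fix the three constants, all positive, and call models and label laws satisfying these assumptions *admissible*. Put
$$\lambda=CL_p/2,\qquad L=L_{\mathcal L}/L_{\max},\qquad a(r)=\min\{1,\lambda r\},\qquad b(r)=\min\{1,Lr\}.$$

Let $\mathcal P$ be the set of orbits met by the $N$ pool samples, and let $\mu(x)$ be the fraction of samples in orbit $x$. We write $\nu(u)$ for the integral of $u$ against a measure $\nu$, and $B(x,r)$ for closed balls in $\mathcal P$. Let $\kappa\ge1$ be an integer such that every ball is covered by $2^\kappa$ balls of half its radius. Three times the dimension of the embedding always suffices, as does $1+\lfloor\log_2N\rfloor$.

The population risk is $\mathscr R(f)=\mathbb E\,\mathcal L(f(X),Y)$. The pool risk is
$$\bar{\mathscr R}(f)=\sum_{x\in\mathcal P}\mu(x)\sum_c p_c(x)\,\mathcal L^{\mathbb Q}(x,c,f).$$

### B. The GRINCO bound

GRINCO selects an $\varepsilon$-cover $\bar x_1,\dots,\bar x_K$ of $\mathcal P$. It queries one label $y_i$ at each representative and weights it by the mass $w_i$ of its Voronoi cell.

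The proof of [1, Theorem 1] has two parts. For a fixed $f$, the difference $|\bar{\mathscr R}(f)-\mathscr R(f)|$ is controlled by the full-dataset gap and two concentration terms, I and II. This part does not involve the coreset, and we leave it unchanged. The second part is
$$|\hat{\mathscr R}_{\mathcal C}(f)-\bar{\mathscr R}(f)|\le\underbrace{2L_{\max}\sum_iw_i\,(1-p_{y_i}(\bar x_i))}_{\rm III}+\underbrace{(L_{\mathcal L}+CL_pL_{\max})\,\varepsilon}_{\rm IV},\tag{1}$$
where $\hat{\mathscr R}_{\mathcal C}$ is the weighted orbit-averaged risk on the coreset.

*Remark 1.* Removing term III requires a different labeling rule. Suppose one orbit carries half the mass and $p\equiv(\frac12,\frac12)$. Some cell has weight at least $\frac12$ and receives a single label. By Jensen's inequality, the expected error for the loss $\mathbf 1\{c=1\}$ is at least $\frac14$, for every $K$.

### C. Minimax coreset error

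Let $\mathcal U$ be the set of $L$-Lipschitz functions $\mathcal P\to[0,1]$. An admissible model gives an array $\ell\in\mathcal U^C$, with $\ell_c=\mathcal L^{\mathbb Q}(\cdot,c,f)/L_{\max}$. A weighted coreset supported on $S\subseteq\mathcal P$ gives a linear form $\hat R(\ell)$ in the values $\ell_c(x)$, $x\in S$. Its *uniform error* is
$$\Delta=\sup_{\ell\in\mathcal U^C}|\hat R(\ell)-\bar R(\ell)|,\qquad \bar R(\ell)=\sum_c\mu(p_c\ell_c).$$

Inequality (1) is a bound on $L_{\max}\Delta$. Conversely, every $\ell\in\mathcal U^C$ comes from an admissible model and loss. Indeed, extend each $\ell_c$ to a $[0,1]$-valued $L$-Lipschitz function on $\mathcal X$, encode $\ell(x)$ in $f(x)$ by a Borel injection, and let the loss decode it.

A query at a pool point $x$ returns an independent label with law $p(x)$.

**Definition 1.** Consider randomized procedures that make at most $K$ adaptive queries and return a coreset with arbitrary real weights on at most $M$ orbits. The *minimax error* of the pool is
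$$E^*(K,M)=\inf_{\text{procedures}}\ \sup_{p\text{ admissible}}\ \mathbb E\Delta .$$

We write $T=K/C$. Unless stated otherwise, $\lesssim$ hides universal constants.

## III. Proposed approach: stratified invariant coresets

In GRINCO, the representatives determine both where labels are acquired and where the loss is evaluated. We choose these separately. Labels come from stratified sampling [9] and are shared within cells, as in cluster-based AL [10].

### A. Stratified coresets

A *design* is a partition $V_1,\dots,V_m$ of $\mathcal P$ together with integers $n_j\ge1$. Put
$$w_j=\mu(V_j),\qquad \mu_j=\mu(\cdot\mid V_j),\qquad \bar p_{jc}=\mu_j(p_c),\qquad \eta_j=1-\max_c\bar p_{jc}.$$
Query $n_j$ independent draws from $\mu_j$, and let $\hat p_{jc}$ be the observed frequency of class $c$.

**Definition 2.** Let $S\subseteq\mathcal P$, and let $\pi$ map each orbit to a nearest element of $S$. The *stratified coreset* on $S$ is
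$$\hat R(\ell)=\sum_j\sum_{x\in V_j}\mu(x)\sum_c\hat p_{jc}\,\ell_c(\pi x).$$

Each representative thus keeps its Voronoi weight and carries a soft label. The training objective $\hat{\mathscr R}_{\mathcal C}(f)$ is $L_{\max}\hat R(\ell)$, with $\ell$ the array of $f$.

Two geometric quantities enter the error:
$$Q(S)=\sum_x\mu(x)\,b(d(x,S)),\qquad H=\sum_jw_j\,\mathbb E_{x,x'\sim\mu_j}\big[a(d(x,x'))\,b(d(x,x'))\big].$$
Here $x$ and $x'$ are independent. We write $Q_M=\min_{|S|\le M}Q(S)$, a truncated $M$-median cost.

Noise is measured by a second-order cone program. Call $\varphi:\mathcal P\to[0,\infty)^m$ *feasible* if $\|\varphi(x)\|_2\le1$ and $\|\varphi(x)-\varphi(x')\|_2\le L\,d(x,x')$ for all $x,x'$. For nonnegative measures $\nu_1,\dots,\nu_m$ on $\mathcal P$, set
$$\Gamma\big((\nu_j)_j\big)=\max_{\varphi\text{ feasible}}\sum_j\nu_j(\varphi_j).$$

### B. Generalization

**Theorem 1 (Generalization of stratified coresets).** *Assume A1 and A2. Fix a pool, a design and a set $S$, and let*
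$$\Sigma=\min\Big\{\Gamma\Big(\big(w_j\sqrt{2C\eta_j/n_j}\;\mu_j\big)_j\Big),\ 2\sum_jw_j\eta_j\Big\}.$$
*Then $\mathbb E\Delta\le Q(S)+H+\Sigma$. Moreover, with probability at least $1-\gamma$ over the queries, all admissible $f$ simultaneously satisfy*
$$|\hat{\mathscr R}_{\mathcal C}(f)-\mathscr R(f)|\le\underbrace{|\bar{\mathscr R}(f)-\mathscr R(f)|}_{\text{pool term}}+L_{\max}\Big(\underbrace{Q(S)}_{\text{support}}+\underbrace{H}_{\text{label variation}}+\underbrace{\Sigma+\zeta_\gamma}_{\text{label noise}}\Big),\tag{2}$$
*where*
$$\zeta_\gamma=\sqrt{2\ln(1/\gamma)\sum_j\frac{\eta_jw_j^2}{n_j}}+\frac23\ln(1/\gamma)\max_j\frac{w_j}{n_j}.$$

The proof is in Appendix A. Since the event does not depend on $f$, the bound applies to an admissible model trained on the coreset.

To compare with (1), let $S$ be an $\varepsilon$-cover and let the $V_j$ be its Voronoi cells. The support term contributes at most $L_{\mathcal L}\varepsilon$. It can be reduced without further labels, and it is zero for $S=\mathcal P$.

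Because $d$ is Euclidean, $\mathbb E\,d(x,x')^2\le2\varepsilon^2$ within a cell. Hence
$$L_{\max}H\le\min\{CL_pL_{\mathcal L}\,\varepsilon^2,\ 2L_{\mathcal L}\,\varepsilon,\ CL_pL_{\max}\,\varepsilon\}.\tag{3}$$
The last entry is the corresponding part of term IV. The first is quadratic in $\varepsilon$, and the second does not depend on $C$. The gain arises because the bias is a product of two variations, as in doubly robust estimation.

The noise term replaces term III. For fixed cells and $n_j$ proportional to $Kw_j$, it is $O(K^{-1/2})$. Even with $n_j=1$, the inequality $\eta_j\le1-p_{y_j}(\bar x_j)+L_p\varepsilon$ gives $L_{\max}\mathbb E\Delta\le\mathrm{III}+2\,\mathrm{IV}$. So (1) is recovered in expectation, up to a factor 2, as a special case.

### C. Acquisition pipeline and its optimality

On an irregular pool the cells must adapt to the local mass. For $\tau\in(0,1]$ define
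$$r_\tau(x)=\min\{r>0:\ \mu(B(x,r))\,a(r)^3\,b(r)\ge\tau\},\qquad D(\tau)=\sum_x\mu(x)\,a(r_\tau(x))\,b(r_\tau(x)).$$
A cell of radius $r$ has bias about $\mu(B(x,r))a(r)b(r)$ and needs about $C/a(r)^2$ labels. The radius $r_\tau$ keeps the ratio of these two quantities constant across the pool. Step 2 below adapts the facility-location rule of Mettu and Plaxton [11], and Step 3 is ball growing [13].

**Algorithm 1.** *Input:* the pool, $\lambda$, $L$, $\kappa$ and a budget $K\ge16C$.

1. *Scale.* Let $\tau$ be the first of $1,\frac12,\frac14,\dots$ with $D(\tau/2)>\tau T/32$. Put $r=r_\tau$.
2. *Centers.* Scan $\mathcal P$ in nondecreasing order of $r$. If an existing center lies within $2r(x)$ of $x$, call one such center $z(x)$. Otherwise make $x$ a center and put $z(x)=x$.
3. *Clusters.* Start with $Y=\mathcal P$ and repeat the following until $Y$ is empty.
   - Choose $x_i\in Y$ maximizing $\mu(Y\cap B(x_i,r(x_i)/8))$, and put $r_i=r(x_i)$.
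   - With $Y_k=Y\cap B\big(x_i,\frac{r_i}{8}+\frac{kr_i}{24\kappa}\big)$, find an integer $0\le k<3\kappa$ such that $\mu(Y_{k+1})\le2\mu(Y_k)$.
   - Record the core $I_i=Y_k$ and the cluster $A_i=Y_{k+1}$, and remove $A_i$ from $Y$.
4. *Cells.* Merge clusters having the same $z(x_i)$. This gives cells $V_1,\dots,V_m$ with centers $z_1,\dots,z_m$.
5. *Allocation.* Minimize the convex function $\Gamma\big((w_j\sqrt{C/n'_j}\,\mu_j)_j\big)$ over reals $n'_j>0$ with $\sum_jn'_j\le K/2$. Return $n_j=\lceil n'_j+Kw_j/4\rceil$.

For this design, define
$$\Psi_K=H+\Gamma\Big(\big(w_j\sqrt{2C/n_j}\;\mu_j\big)_j\Big).$$
This number can be computed before any label is acquired.

**Theorem 2 (Near-optimality on every pool).** *For every pool and all $C\ge2$, $K\ge16C$ and $M\ge1$, Algorithm 1 uses at most $K$ labels, and*
$$\max\Big\{Q_M,\ \frac{c\,\Psi_K}{\kappa\,(\kappa+\sqrt{\ln\ln K})}\Big\}\ \le\ E^*(K,M)\ \le\ Q_M+\Psi_K,\tag{4}$$
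*where $c>0$ is universal. The upper bound is achieved by the stratified coreset of Algorithm 1 on a set $S$ attaining $Q_M$.*

The proof is in Appendix B. The error separates into a support cost $Q_M$ and a labeling cost $\Psi_K$. Adaptive rounds can reduce the latter by at most the factor in (4). This factor does not depend on $C$, on the Lipschitz constants, or on how unevenly the mass is spread. For $K<16C$ the minimax error is of constant order, by Lemma 2 with a single constant bump.

*Remark 2.* Algorithm 1 may query a sample more than once. If each sample has only one label, the lower bounds still hold, since our oracle can simulate that one. The expectation bound of Theorem 1 also holds, for sampling without replacement with $n_j\le Nw_j$. Its proof uses only the law of each label, independence between cells, and $\operatorname{Var}\hat p_{jc}\le\bar p_{jc}(1-\bar p_{jc})/n_j$. In particular, Corollary 1 below holds in that model when $K\le N$.

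## IV. Rates on model pools

### A. Pools of dimension greater than two

For $\eta\in(0,1]$, let $E^*_\eta$ be the minimax error over admissible laws with mean uncertainty $\mu(1-\max_cp_c)\le\eta$. Thus $E_1^*=E^*$.

**Corollary 1.** *Let $s>2$ and $c_0\ge1$. Suppose that $\mathcal P$ has diameter at most 1 and has an $r$-cover of size at most $c_0r^{-s}$ for every $r\le1$. Put*
$$r_K=\Big(\frac{c_0\,\eta}{\lambda^2T}\Big)^{1/(s+2)}.$$
*Suppose that $r_K\le\min\{(2c_0)^{-1/s},\eta/\lambda,1/L\}$ and that $\mu(B(x,r_K))\le c_0r_K^s$ for all $x$. Then*
$$E^*_\eta(K,M)\ \asymp\ Q_M+L\,C^{\frac s{s+2}}L_p^{\frac{s-2}{s+2}}\Big(\frac\eta K\Big)^{\frac2{s+2}}+\sqrt{\frac{C\eta}K},\tag{5}$$
*with constants depending only on $c_0,s,\kappa$. In the upper bound, $Q_M$ has coefficient 1.*

Consider a sequence of such pools with fixed constants and $K\to\infty$. Suppose that the mass condition also holds at radius $(2c_0K)^{-1/s}$. Then $K$ balls of that radius cover at most half the mass, so $Q_K\asymp K^{-1/s}$. Two consequences follow.

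- With $K$ representatives, as in GRINCO, $E^*_\eta(K,K)=(1+o(1))\,Q_K$. Term III and the term $CL_pL_{\max}\varepsilon$ both disappear from the leading order, and the leading constant is exact.
- With $M\ge K^{2s/(s+2)}$ representatives and the same $K$ labels, the error is of order $K^{-2/(s+2)}$. No coreset supported on its queried points attains this rate.

### B. Two pools with the same covering numbers

Take $C=2$, $\lambda=L=1$, $K=2\cdot16^k$ and $N=4^n$, with $n\ge k\ge1$. The first pool is uniform on the centers of the $2^n\times2^n$ grid of the unit square. The second is uniform on the leaves of a complete 4-ary tree of depth $n$. Two leaves are at distance $2^{-i}$ if their last common ancestor has depth $i$. Like every finite ultrametric, this distance is Euclidean. At every radius, the two pools have the same covering numbers and ball masses up to constants.

**Proposition 1.** *On the grid, $E^*(K,N)\lesssim\sqrt{(\ln K)/K}$. On the tree, $E^*(K,N)\gtrsim(\ln K)/\sqrt K$.*

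Thus a bound based only on the order of covering numbers and ball masses must lose a factor $\sqrt{\ln K}$ on some pool, while Theorem 2 loses at most $\sqrt{\ln\ln K}$ here. The grid rate reflects the planar matching phenomenon of Ajtai, Komlós and Tusnády [14]. Both results of this section are proved in Appendix C.

## V. Conclusion

Averaging labels within quotient cells replaces the persistent noise term in the GRINCO bound by a vanishing one and makes the label-variation term quadratic. With a design computed from the unlabeled pool, the resulting bound is nearly minimax on that pool.

We do not know whether the factor $\kappa(\kappa+\sqrt{\ln\ln K})$ can be made constant. The algorithm needs the Lipschitz constants. The lower bounds concern all losses allowed by A2, so a particular model class may permit a smaller error.

## References

[1] L. C. Ayres, J. C. M. Bermudez, S. J. M. de Almeida, R. A. Borsoi, "Group-invariant coresets for data-efficient active learning," arXiv:2607.01089, 2026.

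[2] O. Sener, S. Savarese, "Active learning for convolutional neural networks: A core-set approach," ICLR, 2018.

[3] R. Mahmood, S. Fidler, M. T. Law, "Low-budget active learning via Wasserstein distance: An integer programming approach," ICLR, 2022.

[4] F. Equilbey, "Does coverage explain core-set active learning? Mean, max, and the choice of distance," arXiv:2611.30450, 2026.

[5] K. Axiotis et al., "Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond," ICML, 2024.

[6] T. Liang, "How well generative adversarial networks learn distributions," JMLR, 2021.

[7] J. Niles-Weed, Q. Berthet, "Minimax estimation of smooth densities in Wasserstein distance," Ann. Statist., 2022.

[8] L. Hu, C. Peale, O. Reingold, "Metric entropy duality and the sample complexity of outcome indistinguishability," ALT, 2022.

[9] J. Neyman, "On the two different aspects of the representative method," J. Roy. Statist. Soc., 1934.

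[10] S. Dasgupta, D. Hsu, "Hierarchical sampling for active learning," ICML, 2008.

[11] R. Mettu, C. G. Plaxton, "The online median problem," SIAM J. Comput., 2003.

[12] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler, "Facility location in sublinear time," ICALP, 2005.

[13] B. Awerbuch, "Complexity of network synchronization," J. ACM, 1985.

[14] M. Ajtai, J. Komlós, G. Tusnády, "On optimal matchings," Combinatorica, 1984.

[15] L. Ambrosio, F. Stra, D. Trevisan, "A PDE approach to a 2-dimensional matching problem," Probab. Theory Related Fields, 2019.

[16] D. Freedman, "On tail probabilities for martingales," Ann. Probab., 1975.

[17] S. Szarek, "On the best constants in the Khinchin inequality," Studia Math., 1976.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

## Appendix A. Proof of Theorem 1

Replacing $\pi x$ by $x$ changes $\hat R(\ell)$ by at most $Q(S)$. After this replacement, $\hat R(\ell)-\bar R(\ell)$ equals
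$$\sum_{j,c}\xi_{jc}\,\mu_j(\ell_c)-\sum_jw_j\sum_c\operatorname{Cov}_{\mu_j}(p_c,\ell_c),\qquad \xi_{jc}=w_j(\hat p_{jc}-\bar p_{jc}).$$

**Covariance term.** For independent $x,x'\sim\mu_j$,
$$\operatorname{Cov}_{\mu_j}(p_c,\ell_c)=\tfrac12\mathbb E\big[(p_c(x)-p_c(x'))(\ell_c(x)-\ell_c(x'))\big].$$
We have $\|p(x)-p(x')\|_1\le2a(d(x,x'))$ and $|\ell_c(x)-\ell_c(x')|\le b(d(x,x'))$. The covariance term is therefore at most $H$ in absolute value. Hence
$$\Delta\le Q(S)+H+Z,\qquad Z=\max_{\ell\in\mathcal U^C}\Big|\sum_{j,c}\xi_{jc}\mu_j(\ell_c)\Big|.$$

**Mean of $Z$.** Since $\mu_j(\ell_c)\in[0,1]$, we have $Z\le\sum_jw_j\mathrm{TV}(\hat p_j,\bar p_j)$. By convexity, $\mathbb E\,\mathrm{TV}(\hat p_j,\bar p_j)$ is at most its value for one label, which is $1-\|\bar p_j\|_2^2\le2\eta_j$. This gives the second entry of $\Sigma$.

For the first entry, let $v_{jc}=\mathbb E\xi_{jc}^2$, so that $\sum_cv_{jc}\le2\eta_jw_j^2/n_j$. Absorbing the sign into a maximizer, write $Z=\sum_{j,c}\xi_{jc}\mu_j(U_c)$. The random functions $U_c$ are $L$-Lipschitz and satisfy $|U_c|\le1$. Define
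$$\psi_{jc}(x)=\frac{\mathbb E[\xi_{jc}U_c(x)]}{\sqrt{v_{jc}}},\qquad \varphi_j(x)=\Big(\frac1C\sum_c\psi_{jc}(x)^2\Big)^{1/2},$$
with $\psi_{jc}=0$ if $v_{jc}=0$.

For fixed $c$, the variables $\xi_{jc}/\sqrt{v_{jc}}$ are orthonormal. Bessel's inequality gives
$$\sum_j\psi_{jc}(x)^2\le1,\qquad\sum_j(\psi_{jc}(x)-\psi_{jc}(x'))^2\le L^2d(x,x')^2.$$
Averaging over $c$ and using the reverse triangle inequality shows that $\varphi$ is feasible. By Cauchy–Schwarz in $c$,
$$\mathbb EZ=\sum_j\mu_j\Big(\sum_c\sqrt{v_{jc}}\,\psi_{jc}\Big)\le\sum_jw_j\sqrt{2C\eta_j/n_j}\;\mu_j(\varphi_j).$$
Thus $\mathbb EZ\le\Sigma$.

**Deviation of $Z$.** The labels are independent, and changing one from cell $j$ changes $Z$ by at most $w_j/n_j$. The corresponding Doob martingale increment is bounded by $w_j/n_j$. Its conditional variance is at most $\eta_j(w_j/n_j)^2$, because the label equals its mode with probability $1-\eta_j$.

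By Freedman's inequality [16], a martingale started at zero, with increments bounded by $u$ and total conditional variance at most $v$, exceeds $\sqrt{2vt}+2ut/3$ with probability at most $e^{-t}$. Hence $Z\le\Sigma+\zeta_\gamma$ with probability at least $1-\gamma$. The triangle inequality gives (2). ∎

## Appendix B. Proof of Theorem 2

We repeatedly use $a(qr)\le q\,a(r)$ and $b(qr)\le q\,b(r)$ for $q\ge1$. The minimum defining $r_\tau(x)$ exists, because the expression is nondecreasing and right-continuous in $r$, tends to 0 at 0, and eventually equals 1. The function $r_\tau$ is 1-Lipschitz, because $B(x,r)\subseteq B(x',r+d(x,x'))$.

For independent uniform signs $\sigma_j$, put
$$W\big((\nu_j)_j\big)=\mathbb E\max_{u\in\mathcal U}\sum_j\sigma_j\nu_j(u).$$
Multiplying the $\nu_j$ by factors in $[0,1]$ increases neither $\Gamma$ nor $W$. For $W$, this holds because it is convex and even in each factor. We also use Khintchine's inequality [17] in the form
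$$\mathbb E\Big(\sum_j\sigma_jy_j\Big)_+\ge\|y\|_2/\sqrt8.\tag{6}$$

### 1) Geometry of the design

**Lemma 1.** *Run Steps 2 and 3 with $r=r_\tau$, for any $\tau\in(0,1]$.*

*(a) The centers satisfy $\sum_za(r(z))^{-2}\le4D(\tau)/\tau$.*

*(b) Step 3 is well defined, $\mu(I_i)\ge\mu(A_i)/2$, and $A_i\subseteq B(x_i,r_i/4)$. In particular, $\frac34r_i\le r(x)\le\frac54r_i$ on $A_i$.*

*(c) Put $\rho_i=r_i/(66\kappa)$ and $\beta_i(x)=(1-d(x,I_i)/\rho_i)_+$. These functions have disjoint supports, and $\sum_i\theta_i\beta_i$ is $\Lambda$-Lipschitz whenever $|\theta_i|\le\Lambda\rho_i$ for all $i$.*

*Proof.* (a) This is the charging argument of [12]. The balls $B(z,r(z))$ are disjoint by Step 2. If $x\in B(z,r(z))$, then $r(x)\ge r(z)/2$. Otherwise $z(x)$ would precede $z$ and satisfy $d(z,z(x))\le r(z)+2r(x)<2r(z)$, so $z$ would not be a center. Therefore
$$\frac{\tau}{a(r(z))^2}\le\mu(B(z,r(z)))\,a(r(z))\,b(r(z))\le4\sum_{x\in B(z,r(z))}\mu(x)\,a(r(x))\,b(r(x)).$$
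Sum over $z$.

(b) Cover $B(x_i,r_i/4)$ by $2^{3\kappa}$ balls of radius $r_i/32$. If one of them contains a point $y\in Y_{3\kappa}$, it lies in $B(y,r_i/16)\subseteq B(y,r(y)/8)$. The choice of $x_i$ then gives $\mu(Y_{3\kappa})\le2^{3\kappa}\mu(Y_0)$, so a suitable $k$ exists. The other claims follow directly.

(c) Let $i<i'$ and $\delta=d(I_i,I_{i'})$. The shell around $I_i$ was removed, so $\delta\ge r_i/(24\kappa)$. Since $r$ is 1-Lipschitz, $r_{i'}\le r_i+r_i/4+\delta+r_{i'}/4$. Hence
$$r_i+r_{i'}\le\tfrac83r_i+\tfrac43\delta\le66\kappa\delta .$$
So $\delta\ge\rho_i+\rho_{i'}$, and the supports are disjoint. If $\beta_i(x)>0$ and $\beta_{i'}(x')>0$, then
$$|\theta_i\beta_i(x)|+|\theta_{i'}\beta_{i'}(x')|\le\Lambda\big(\rho_i+\rho_{i'}-d(x,I_i)-d(x',I_{i'})\big)\le\Lambda\,d(x,x').$$
Every other pair of points involves at most one bump. ∎

As $\tau\to0$, each $r_\tau(x)$ tends to 0, so $D(\tau)/\tau\ge\min_xa(r_\tau(x))^{-2}\to\infty$. Step 1 therefore terminates. Its output satisfies
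$$D(\tau)\le\tau T/16,\qquad D(\tau/2)>\tau T/32.\tag{7}$$
For $\tau=1$, the first inequality follows from $D\le1$ and $T\ge16$. For $\tau<1$, it holds because $2\tau$ was rejected. Lemma 1(a) now gives
$$m\le\sum_ja(r(z_j))^{-2}\le T/4.\tag{8}$$
Thus $\sum_jn_j\le K/2+K/4+m\le K$. Theorem 1 yields the upper bound in (4).

For any coreset supported on $S$, the array $\ell_c=b(d(\cdot,S))$ shows that $\Delta\ge Q(S)$. Hence $E^*(K,M)\ge Q_M$.

For the rest of this appendix, fix a procedure with $K$ queries and worst-case expected error $E$. We bound $\Psi_K$ in terms of $E$.

### 2) A lower bound for adaptive queries

The next lemma is a version of Assouad's method for a loss that is not a sum over coordinates. We interpret $0^{-1/2}$ as $\infty$, and write $\beta\mu$ for the measure with density $\beta$.

**Lemma 2.** *Let $\beta_i:\mathcal P\to[0,1]$ be any functions with disjoint supports, and let $\alpha_i\in(0,1]$. Suppose that $\sum_i\xi_i\alpha_i\beta_i$ is $\lambda$-Lipschitz for all $\xi_i\in[-1,1]$. Then there are $t_i\ge0$ with $\sum_it_i\le T$ such that*
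$$W\Big(\big(\min\{\alpha_i,t_i^{-1/2}\}\,\beta_i\mu\big)_i\Big)\le192E.$$

*Proof.* Let $C'=\lfloor C/2\rfloor$. Draw $\xi_{ic}$, for $c\le C'$, independently and uniformly from $[-1,1)$. Put
$$\theta_c=\sum_i\xi_{ic}\alpha_i\beta_i,\qquad p_c=\frac{1+\theta_c/2}C,\qquad p_{c+C'}=\frac{1-\theta_c/2}C.$$
If $C$ is odd, the last class has probability $1/C$. Extending each $\theta_c$ to a $\lambda$-Lipschitz function $\mathcal X\to[-1,1]$ makes this law admissible.

Let $\Pi$ be the transcript, including the internal randomness of the procedure. Each observed label contributes a likelihood factor involving at most one coordinate of $\xi$. The posterior given $\Pi$ is therefore a product measure. Let $\xi'$ be a conditionally independent draw from it. Let $Ct_i$ be the expected number of queries in the support of $\beta_i$, averaged over the prior. Then $\sum_it_i\le T$.

Fix $(i,c)$ and put $\delta=1/\max\{1,\lceil\alpha_i\sqrt{t_i}\rceil\}$. Divide $[-1,1)$ into intervals of length $\delta$ and swap them in adjacent pairs. Applied to coordinate $(i,c)$, this defines an involution $\iota$ that preserves the prior and moves that coordinate by exactly $\delta$.

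At a query in the support of $\beta_i$, the label laws under $\xi$ and $\iota\xi$ have $\chi^2$-divergence at most $\alpha_i^2\delta^2/C$. Elsewhere they coincide. By the chain rule, the Kullback–Leibler divergence between the transcript laws has prior mean at most $\alpha_i^2\delta^2t_i\le1$. By the Pinsker and Jensen inequalities, their total variation distance has prior mean at most $3/4$. Moreover,
$$\mathbb E_\xi|\xi'_{ic}-\xi_{ic}|+\mathbb E_{\iota\xi}|\xi'_{ic}-(\iota\xi)_{ic}|\ge\delta\,(1-\mathrm{TV}).$$
Averaging over $\xi$ gives
$$\alpha_i\,\mathbb E|\xi_{ic}-\xi'_{ic}|\ge\frac{\alpha_i\delta}8\ge\frac1{16}\min\{\alpha_i,t_i^{-1/2}\}.\tag{9}$$

The pairs $(\xi,\Pi)$ and $(\xi',\Pi)$ have the same law. Restrict to arrays with $\ell_c=0$ for $c>C'$. The triangle inequality gives
$$2E\ge\frac1{2C}\sum_{c\le C'}\mathbb E\max_{u\in\mathcal U}\sum_i(\xi_{ic}-\xi'_{ic})\,\alpha_i\,\mu(\beta_iu).$$
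Given $\Pi$, the differences are independent and symmetric. They can thus be replaced by $\sigma_i|\xi_{ic}-\xi'_{ic}|$, with independent signs. Apply Jensen's inequality conditionally on the signs, and then use (9) and $C'\ge C/3$. ∎

### 3) The label-variation term

**Lemma 3.** *For every $\tau\in(0,1]$,*
$$D(\tau)\min\Big\{1,\sqrt{D(\tau)/(\tau T)}\Big\}\lesssim\kappa^2E.$$

*Proof.* Apply Lemma 2 to the bumps of Lemma 1(c), with $\alpha_i=a(\rho_i)$. The function $u=\sum_{i:\sigma_i=1}b(\rho_i)\beta_i$ belongs to $\mathcal U$. Since $\mu(\beta_i^2)\ge\mu(A_i)/2$, testing against it gives
$$192E\ge\frac14\sum_i\mu(A_i)\,b(\rho_i)\min\{a(\rho_i),t_i^{-1/2}\}.$$

Put $a_i=a(r_i/4)$ and $b_i=b(r_i/4)$. Then $a(\rho_i)\ge a_i/(17\kappa)$ and $b(\rho_i)\ge b_i/(17\kappa)$. The minimality of $r_\tau(x_i)$ and Lemma 1(b) give
$$\mu(A_i)a_i^3b_i<\tau,\qquad\sum_i\mu(A_i)a_ib_i\ge D(\tau)/25.$$
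Let $\theta^2=\min\{1,D(\tau)/(50\tau T)\}$. Use the inequality $\min\{y,t^{-1/2}\}\ge y(1-ty^2)$ with $y=\theta a_i/(17\kappa)$. We obtain
$$768E\ge\frac\theta{(17\kappa)^2}\sum_i\mu(A_i)a_ib_i(1-\theta^2a_i^2t_i)\ge\frac\theta{(17\kappa)^2}\Big(\frac{D(\tau)}{25}-\theta^2\tau T\Big)\ge\frac{\theta D(\tau)}{50(17\kappa)^2}.\qquad∎$$

From now on, $\tau$ is the value chosen in Step 1. Lemma 3 at $\tau/2$, together with (7), gives $\tau T\lesssim\kappa^2E$, and hence $D(\tau)\lesssim\kappa^2E$.

If $x\in A_i\subseteq V_j$, then $d(x,z_j)\le\frac94r_i\le3r(x)$. Two points of a cell therefore satisfy $d(x,x')\le6\max\{r(x),r(x')\}$. It follows that
$$H\le72D(\tau)\lesssim\kappa^2E.\tag{10}$$

### 4) Comparing the two noise functionals

Theorem 1 involves $\Gamma$, whereas Lemma 2 controls $W$. We connect them by turning a feasible vector function into a random scalar Lipschitz function. Lipschitz truncation of a random field also underlies lower bounds for matching [15]. Here we use a truncation that is monotone in every sign, so the event on which it alters the field cannot contribute negatively.

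**Lemma 4.** *If $m\le K$ and $K\ge32$, then all nonnegative measures $\nu_1,\dots,\nu_m$ satisfy*
$$\Gamma\big((\nu_j)_j\big)\lesssim\sqrt{\kappa+\ln\ln K}\;W\big((\nu_j)_j\big).$$

*Proof.* Rescale $d$ so that $L=1$. Fix a feasible $\varphi$, and put $F=\sum_j\sigma_j\varphi_j$ and $\delta=m^{-1/2}$.

*A local regularity event.* The increments of $F$ are subgaussian for the pseudometric $\|\varphi(y)-\varphi(y')\|_2\le\min\{2,d(y,y')\}$. We use Dudley's tail bound [18, Theorem 8.1.6]. On a set with covering numbers $\mathcal N(v)$ and diameter $\varrho$ in this pseudometric, it bounds the oscillation of $F$ by a universal multiple of
$$\int_0^\infty\sqrt{\ln\mathcal N(v)}\,dv+t\varrho,$$
except with probability $2e^{-t^2}$.

Fix $x$. On $B(x,R)$ we have $\mathcal N(v)\le(4R/v)^\kappa$ for $v\le2R$, so the integral is $O(R\sqrt\kappa)$. Also $\varrho\le2\min\{1,R\}$. Apply the bound for all $R=2^k\delta$, $k\ge0$, with
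$$t=t_0\max\{1,R\},\qquad t_0^2=\ln\big(8(\log_2m+6)\big).$$
The failure probabilities sum to at most $(\log_2m+6)e^{-t_0^2}=1/8$.

Since $\mathbb EF(x)^2\le1$, Chebyshev's inequality controls $F(x)$. Consequently there is a number $A$, independent of $x$, with $12\le A\lesssim\sqrt{\kappa+\ln\ln K}$, such that the event
$$\mathcal E_x:\qquad |F(x)|\le\frac A4,\qquad|F(y)-F(x)|\le\frac A4\max\{\delta,d(x,y)\}\quad\text{for all }y$$
has probability at least $3/4$.

*Truncation.* Define
$$\tilde F(x)=\min_{y\in\mathcal P}\{F(y)+A\,d(x,y)\},\qquad u(x)=\frac12+\frac{\max\{-A,\min\{A,\tilde F(x)\}\}}{2A}.$$
Then $u\in\mathcal U$ for every choice of signs. Since $\varphi\ge0$, the value $u(x)$ is nondecreasing in each $\sigma_j$.

On $\mathcal E_x$, a minimizer $y^*$ satisfies $d(x,y^*)\le\delta$, because any farther point gives a value greater than $F(x)$. It follows that $\tilde F(x)\in[-A/2,A/4]$.

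Suppose in addition that $\sigma_j=1$, and flip this sign. Then $\tilde F(x)$ decreases by at least $2\varphi_j(y^*)\ge2(\varphi_j(x)-\delta)_+$ and by at most 2. It therefore stays in $[-A,A]$, and $u(x)$ decreases by at least $(\varphi_j(x)-\delta)_+/A$.

Write $u^{(j)}$ for the function after the flip. Monotonicity and $\mathbb P(\mathcal E_x,\sigma_j=1)\ge1/4$ give
$$\mathbb E[\sigma_ju(x)]=\mathbb E\big[\mathbf 1\{\sigma_j=1\}(u(x)-u^{(j)}(x))\big]\ge\frac{\varphi_j(x)-\delta}{4A}.$$
Integrate against $\nu_j$ and sum over $j$:
$$\sum_j\nu_j(\varphi_j)\le4AW+\delta\sum_j\nu_j(1)\le4AW+\Big(\sum_j\nu_j(1)^2\Big)^{1/2}.$$
The last term is at most $\sqrt8\,W$, by (6) and the constant test functions 0 and 1. ∎

### 5) The noise term

Let $\tilde\beta_j=\sum_{i:A_i\subseteq V_j}\beta_i$ and $\alpha_j=a(r(z_j))/(66\kappa)$. If $A_i\subseteq V_j$, then $r(z_j)\le r_i$, so $\alpha_j\le\lambda\rho_i$. By Lemma 1(c), Lemma 2 applies to the $\tilde\beta_j$ and provides numbers $t_j$.

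Put $q_j=\min\{a(r(z_j)),t_j^{-1/2}\}$. Then $q_j\le66\kappa\min\{\alpha_j,t_j^{-1/2}\}$, and Lemmas 2 and 4 give
$$\Gamma\big((q_j\tilde\beta_j\mu)_j\big)\lesssim\kappa\sqrt{\kappa+\ln\ln K}\;E.\tag{11}$$

Each coordinate of a feasible $\varphi$ lies in $\mathcal U$, and $A_i$ has diameter at most $r_i/2$. Hence
$$\mu(\mathbf 1_{A_i}\varphi_j)\le\mu(A_i)\Big(\min_{I_i}\varphi_j+b(r_i/2)\Big)\le2\mu(\beta_i\varphi_j)+\mu(A_i)\,b(r_i/2).$$
For $A_i\subseteq V_j$, multiply by $q_j\le a(r_i)$ and sum over all clusters. Lemma 1(b) gives
$$\Gamma\big((q_jw_j\mu_j)_j\big)\le2\,\Gamma\big((q_j\tilde\beta_j\mu)_j\big)+2D(\tau).\tag{12}$$

**Concluding.** Consider the allocation $n''_j=C\big(a(r(z_j))^{-2}+t_j/4\big)$. By (8) its sum is at most $K/2$, so it is a candidate in Step 5. It satisfies $\sqrt{C/n''_j}\le2q_j$. Therefore
$$\Psi_K\le H+2\sqrt2\,\Gamma\big((q_jw_j\mu_j)_j\big)\lesssim\big(\kappa^2+\kappa\sqrt{\kappa+\ln\ln K}\big)E,$$
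by (10)–(12). Taking the infimum over procedures completes the proof of (4). ∎

## Appendix C. Proofs for the model pools

### 1) Proof of Corollary 1

Constants in this proof may depend on $c_0,s,\kappa$. The middle term of (5) is of order $\lambda Lr_K^2$.

**Upper bound.** Choose $\varepsilon=2^{-k}\in[r_K,2r_K)$. For $0\le l\le k$, let $Z_l$ be a $2^{-l}$-cover of size at most $c_02^{ls}$, with $|Z_0|=1$. Use the Voronoi cells of $Z_k$ and $n_j=\lceil Kw_j/2\rceil$. The budget is respected, because
$$m\le c_0r_K^{-s}=\lambda^2Tr_K^2/\eta\le\eta T\le K/2.\tag{13}$$
By (3), $H\lesssim\lambda Lr_K^2$.

For $x\in V_j$ we have $\eta_j\le1-\max_cp_c(x)+2L_p\varepsilon$. Since $L_p\le\lambda$ and $\lambda r_K\le\eta$, this gives $\sum_jw_j\eta_j\le5\eta$. The vector $\omega_j=w_j\sqrt{2C\eta_j/n_j}$ thus satisfies $\|\omega\|_2^2\le20\eta/T$.

Link each point of $Z_l$ to a nearest point of $Z_{l-1}$. For a feasible $\varphi$, expand $\varphi_j$ telescopically along the chain from the center of $V_j$ to $Z_0$. Let $J_z$ be the set of cells whose chain passes through $z\in Z_l$. The link from $z$ contributes at most $L2^{1-l}\|\omega_{J_z}\|_2$ to $\sum_j\omega_j\mu_j(\varphi_j)$. The root contributes at most $\|\omega\|_2$, and moving the points to their cell centers costs at most $L\varepsilon\sum_j\omega_j$. By Cauchy–Schwarz,
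$$\Gamma\big((\omega_j\mu_j)_j\big)\le\|\omega\|_2\Big(1+L\sum_{l=1}^k2^{1-l}\sqrt{|Z_l|}+L\varepsilon\sqrt m\Big)\lesssim\sqrt{\frac\eta T}\,\big(1+Lr_K^{1-s/2}\big).$$
Since $\sqrt{\eta/T}\,r_K^{1-s/2}=\lambda r_K^2/\sqrt{c_0}$, Theorem 1 gives the upper bound.

**Lower bound.** The bound $Q_M$ is unchanged. In Lemma 2, replace the label law $p$ by $(1-\eta)e_C+\eta p$, where $e_C$ is the point mass on class $C$. This law has uncertainty at most $\eta$, and the likelihood still factorizes. Lipschitz constants and risk differences are multiplied by $\eta$. By convexity, the Kullback–Leibler divergence per query is multiplied by at most $\eta$. Lemmas 2 and 3 therefore hold for the restricted class with $(\lambda,T,E)$ replaced by
$$(\lambda',T',E')=(\lambda/\eta,\ \eta T,\ E/\eta),$$
including in the definitions of $a$, $r_\tau$ and $D$.

Take $\tau=2c_0\lambda'^3Lr_K^{s+4}$, which is at most $2c_0r_K^s\le1$. The mass condition gives $r_\tau(x)>r_K$ for all $x$. Hence $D(\tau)\ge\lambda'Lr_K^2=\tau T'/(2c_0^2)$, and Lemma 3 gives $E\gtrsim\lambda Lr_K^2$.

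Finally, apply Lemma 2 with the single bump $\beta\equiv1$ and $\alpha=1$. Since $T'\ge1$ by (13), this gives $E\gtrsim\sqrt{\eta/T}$. ∎

### 2) Proof of Proposition 1

Put $m=4^k$, so that $T=m^2$.

**Grid.** Use the $m$ squares of side $2^{-k}$ as cells, with $n_j=K/m$ and $S=\mathcal P$. Then $H\le2/m$.

For a feasible $\varphi$, form the matrix $F_{ij}=\mu_i(\varphi_j)$. Its rows have norm at most 1. Adjacent cells are translates, so their rows differ by at most $2^{-k}$ in norm. Let $\Lambda$ be the identity plus $m$ times the Laplacian of the grid graph of cells. This graph has at most $2m$ edges, so $\operatorname{tr}(F^\top\Lambda F)\le3m$.

The eigenvalues of $\Lambda$, indexed by $0\le i,i'<2^k$, are
$$1+4m\Big(\sin^2\frac{\pi i}{2^{k+1}}+\sin^2\frac{\pi i'}{2^{k+1}}\Big)\ge1+4(i^2+i'^2).$$
Thus $\operatorname{tr}\Lambda^{-1}\lesssim k$, and Cauchy–Schwarz gives $\operatorname{tr}F\lesssim\sqrt{mk}$. Therefore
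$$\Sigma\le\frac2{\sqrt{mK}}\max_\varphi\operatorname{tr}F\lesssim\sqrt{k/K},$$
and Theorem 1 gives the claim.

**Tree.** Apply Lemma 2 to the indicators of the $m$ subtrees at depth $k$, with $\alpha_i=2^{-k}$. These subtrees are at distance at least $2^{1-k}$ from one another, so the Lipschitz condition holds. The set $J=\{i:t_i\le2m\}$ has at least $m/2$ elements. On $J$ we have $\min\{\alpha_i,t_i^{-1/2}\}\ge2^{-k}/\sqrt2$.

For a node $v$, let $J_v$ be the part of $J$ below $v$. Let $v_l(x)$ be the ancestor of $x$ at depth $l$. The function
$$u(x)=\sum_{l=1}^k2^{-l}\,\mathbf 1\Big\{\sum_{i\in J_{v_l(x)}}\sigma_i>0\Big\}$$
belongs to $\mathcal U$. At depth $l$ we have $\sqrt{|J_v|}\ge2^{l-k}|J_v|$. Testing against $u$ and using (6),
$$E\gtrsim8^{-k}\sum_{l=1}^k2^{-l}\sum_{v\text{ at depth }l}\sqrt{|J_v|}\ge8^{-k}\,k\,2^{-k}|J|\ge\frac k{2m}.$$
This is of order $(\ln K)/\sqrt K$. ∎
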